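\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Clock synchronization in heterogeneous WSNs:\\
optimal controls and their maximal number of switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A time server shares a bounded power among $n$ clients that may differ in clock noise, link quality, importance and initial error. It chooses deterministic intensities of Poisson synchronization messages so as to minimize a weighted sum of mean-square clock errors and energy over a finite time interval. For $n=1$, L.~Manita showed that the optimal control has at most two switchings. We prove that for every $n$ and all constant positive parameters the optimal control is unique and piecewise analytic, and we describe the order in which the clients are served. If the power bound is at least an explicit threshold, there are at most $2n$ switchings. Below the threshold there are at most $2$ switchings for $n=1$, at most $6$ for $n=2$, and at most $n^2-n+5$ for $n\ge3$. Each bound is attained for suitable data.
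\end{abstract}

\section{Model}

The time server of a wireless sensor network (WSN) has to weigh the accuracy of the clients' clocks against the energy spent on correcting them. Starting from the stochastic models of A.~Manita \cite{AM}, L.~Manita \cite{M14} (see also \cite{M15}) expressed this trade-off as a scalar bilinear control problem for a network of identical clients. Theorems~1 and~2 of \cite{M14} state that the optimal control switches at most twice, and that it can contain a singular arc only if the server is powerful enough. A similar picture is classical in the Vidale--Wolfe advertising model \cite{Sethi}.

Networks with several groups of clients and a vector control are considered in \cite{M16}, where extremals are described and singular arcs are shown to occur. We know that work only from its abstract, and we claim no novelty for the model with several groups or for the presence of singular arcs. Our problem is also a fluid restless bandit with affine dynamics in the sense of \cite{BKN}. As noted there, the usual concavity test for sufficiency of the maximum principle fails in this class, and chattering \cite{ZB} is not excluded in general. We know of no earlier bound on the number of switchings for unequal clients that share one power constraint. Here we find its exact maximum.

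The network has one server and clients $1,\dots,n$. It works as follows.

1) The clock of the server is exact.

2) Between corrections, the offset $X_i$ of the $i$th clock satisfies $dX_i=\sigma_i\,dW_i$, where $W_i$ is a standard Wiener process.

3) The server gives a deterministic power $u_i(t)$ to client $i$. Messages reach this client as a Poisson flow of intensity $p_iu_i(t)$, independent of the noise and the initial offset. Each message resets $X_i$ to zero. The constant $p_i$ measures the quality of the link.

Conditioning on the time of the last reset shows that $R_i(t)=\mathsf E X_i(t)^2$ is given by
\begin{equation}\label{explicit}
R_i(t)=R_i(0)\,e^{-p_i\int_0^tu_i}+\sigma_i^2\int_0^te^{-p_i\int_s^tu_i}\,ds .
\end{equation}
A client may also stand for a group of identical sensors that are addressed uniformly at random.

\section{Optimal control problem}

We study the problem
\begin{gather}
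J(u)=\int_0^T\sum_{i=1}^n\bigl(\alpha_iR_i(t)+\beta u_i(t)\bigr)\,dt\to\inf,\label{cost}\\
\dot R_i=-p_iu_iR_i+\sigma_i^2,\qquad R_i(0)=R_i^0\ge0,\label{dyn}\\
u_i(t)\ge0,\qquad u_1(t)+\dots+u_n(t)\le U.\label{constr}
\end{gather}
The constants $\alpha_i,\sigma_i,p_i,\beta,U,T$ are positive. Controls are measurable, and controls that agree almost everywhere are identified. The problem of \cite{M14} is the case $n=1$, $p_1=1$, $\sigma_1^2=N\sigma^2$.

A \emph{switching} is a point of $(0,T)$ that has no neighbourhood on which the vector $u$ is real analytic. In particular, every jump of $u$ is a switching. Put
\[
a_i=\alpha_i\sigma_i^2p_i,\qquad
\bar u_i=\frac1{p_i}\sqrt{\frac{a_i}{\beta}},\qquad
U_s=\bar u_1+\dots+\bar u_n .
\]
We call $a_i$ the \emph{priority} of client $i$. We shall show that the maximal number of switchings of the optimal control, over all data with $n$ clients, is $2n$ in the case $U\ge U_s$ (Theorem~\ref{high}). In the case $U<U_s$ it is
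\[
M(1)=2,\qquad M(2)=6,\qquad M(n)=n^2-n+5\quad(n\ge3)
\]
(Theorems~\ref{low} and~\ref{sharp}).

\section{Existence and uniqueness of solution}

\begin{lemma}\label{exist}
The functional $J$ is strictly convex, and problem \eqref{cost}--\eqref{constr} has exactly one solution.
\end{lemma}

\begin{proof}
By \eqref{explicit}, $J$ is a linear functional plus a nonnegative mixture of exponentials of linear functionals. If $u\ne v$, then for some $i$ we have $\int_s^tu_i\ne\int_s^tv_i$ on a nonempty open set of pairs $s<t$. Hence $J$ is strictly convex. It is also continuous on $L^2$, so it attains its minimum on the closed bounded convex set \eqref{constr}.
\end{proof}

An analogous concavity with respect to a Poisson intensity was used in \cite{Karimi}.

\section{Maximum principle}

For an admissible control put $x_i=R_i/\sigma_i^2$, and introduce $y_i$ by
\begin{equation}\label{ham}
\dot x_i=1-p_iu_ix_i,\qquad \dot y_i=-1+p_iu_iy_i,\qquad y_i(T)=0 .
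\end{equation}
Both functions are positive on $(0,T)$, and $-\alpha_iy_i$ is the adjoint variable of $R_i$. Define
\[
\Phi_i=a_ix_iy_i,\qquad \mu=\max(\beta,\Phi_1,\dots,\Phi_n).
\]

\begin{lemma}\label{pmp}
An admissible control is optimal if and only if, for almost all $t$,
\begin{equation}\label{max}
u_i(t)>0\ \Rightarrow\ \Phi_i(t)=\mu(t),\qquad\qquad
\mu(t)>\beta\ \Rightarrow\ \sum_iu_i(t)=U .
\end{equation}
\end{lemma}

\begin{proof}
For a variation $\delta u$, equations \eqref{ham} give $\frac{d}{dt}(y_i\,\delta x_i)=-\delta x_i-p_ix_iy_i\,\delta u_i$. The product $y_i\,\delta x_i$ vanishes at $0$ and at $T$, so
\[
\delta J=\int_0^T\sum_i(\beta-\Phi_i)\,\delta u_i\,dt .
\]
By convexity, $u$ is optimal exactly when $u(t)$ maximizes $\sum_i(\Phi_i(t)-\beta)v_i$ over the simplex \eqref{constr} for almost all $t$. This is \eqref{max}.
\end{proof}

Since $\Phi_i(T)=0$, the optimal solution has $\mu=\beta$ and $u=0$ near $T$. Until the end of Section~\ref{slow}, $u$ denotes the optimal control.

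\section{Switching functions and singular arcs}

The functions $\Phi_i$ have Lipschitz derivatives, and \eqref{ham} gives
\begin{equation}\label{phi}
\dot\Phi_i=a_i(y_i-x_i),\qquad \ddot\Phi_i=-2a_i+g_iu_i,
\end{equation}
where
\begin{equation}\label{g}
g_i=p_ia_i(x_i+y_i)=p_i\sqrt{\dot\Phi_i^2+4a_i\Phi_i},\qquad \dot g_i=p_i^2u_i\dot\Phi_i .
\end{equation}
Thus $\ddot\Phi_i\ge-2a_i$, with equality where $\Phi_i<\mu$. Note also that
\begin{equation}\label{gbound}
2a_i/g_i\le\bar u_i\quad\text{whenever }\Phi_i\ge\beta .
\end{equation}
A set $S$ of clients is \emph{heavy} if $\sum_{j\in S}\bar u_j>U$, and \emph{light} otherwise. A client $j$ is heavy if $\{j\}$ is heavy.

\begin{lemma}\label{arc}
Suppose that on an open interval $\Phi_j=\mu$ for $j\in S$ and $u_j=0$ for $j\notin S$.

(a) If $\mu\equiv\beta$ there, then $u_j=\bar u_j$ and $x_j=y_j=\sqrt{\beta/a_j}$ for $j\in S$. In particular, $S$ is light.

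(b) If $\mu>\beta$ almost everywhere there, then $\mu$ and $u$ are analytic up to the ends of the interval, and
\begin{gather}
u_j=\frac{\ddot\mu+2a_j}{g_j}\quad(j\in S),\qquad
\ddot\mu\sum_{j\in S}\frac1{g_j}=U-\sum_{j\in S}\frac{2a_j}{g_j},\label{ode}\\
\dddot\mu=\kappa\dot\mu\quad\text{with an analytic function }\kappa>0.\label{third}
\end{gather}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{phi}. In case (b) we have $\sum_Su_j=U$, and \eqref{phi} gives \eqref{ode}. Since $g_j=p_j\sqrt{\dot\mu^2+4a_j\mu}$ for $j\in S$, this is a second order equation for $\mu$ that is analytic in the region $\mu>0$. The pair $(\mu,\dot\mu)$ has limits in this region at both ends of the interval, which proves analyticity. Finally, differentiating $\sum_S(\ddot\mu+2a_j)/g_j=U$ and using \eqref{g}, we get
\[
\dddot\mu\sum_S\frac1{g_j}=\dot\mu\sum_S\frac{p_j^2u_j^2}{g_j}.\qedhere
\]
\end{proof}

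Case (a) is the singular regime of \cite{M14}. Its rates $\bar u_j$ follow the square-root rule known from stationary age-of-information scheduling \cite{Kadota}. In case (b) the server works at full power, and for $|S|\ge2$ the control is singular along a face of the simplex.

\section{Order of service along the optimal trajectory}

The phase space has dimension $2n$, so we replace the phase portrait by a comparison of the switching functions. We may assume that $u\not\equiv0$. If $u_j\not\equiv0$, the \emph{entry time} $\tau_j$ is the least point of the essential support of $u_j$. By continuity, $\Phi_j(\tau_j)=\mu(\tau_j)$.

\begin{lemma}\label{order}
(a) If $a_i\le a_j$ and $u_j\not\equiv0$, then $\Phi_i\le\Phi_j$ on $[\tau_j,T]$.

(b) Each set $\{\Phi_i\ge\beta\}$ is an interval (possibly empty or a point).
\end{lemma}

\begin{proof}
(a) The difference $\Phi_i-\Phi_j$ is nonpositive at $\tau_j$ and at $T$. Where it is positive we have $u_j=0$, so its second derivative is at least $2(a_j-a_i)\ge0$. A convex function that vanishes at both ends of an interval cannot be positive inside.

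(b) The function $\Phi_i$ is concave where $\Phi_i<\beta$. Hence it cannot dip below $\beta$ and come back.
\end{proof}

The distinct entry times cut $(\min_j\tau_j,T)$ into open intervals, which we call \emph{epochs}. For an epoch $I$ let $E=E(I)=\{j:\tau_j\le\inf I\}$ and $k=|E|$. Put
\[
C_j=\{t\in I:\Phi_j(t)=\mu(t)\}\quad(j\in E),\qquad Z=\{t\in I:\mu(t)=\beta\}.
\]
List $E$ by decreasing priority, breaking ties arbitrarily. The first client is the \emph{leader} of $I$.

\begin{lemma}\label{intervals}
In every epoch the sets $C_j$ are intervals, and they decrease along the list. The set $Z$ is also an interval. (Empty sets and points are allowed.)
\end{lemma}

\begin{proof}
Number $E$ as $1,\dots,k$ along the list. Lemma~\ref{order}(a) gives $\Phi_1\ge\dots\ge\Phi_k$ on $I$, so $C_1\supset\dots\supset C_k$. Only clients in $E$ are served on $I$, so $\mu=\max(\beta,\Phi_1)$ by \eqref{max}.

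\textbf{1.} The set $C_1=I\cap\{\Phi_1\ge\beta\}$ is an interval. Suppose that $C_1,\dots,C_{j-1}$ are intervals but $C_j$ is not. Take $s<r$ in $C_j$ with $(s,r)\cap C_j=\emptyset$. Then $[s,r]\subset C_{j-1}$, and $\mu>\Phi_j\ge\beta$ on $(s,r)$ by Lemma~\ref{order}(b). So Lemma~\ref{arc}(b) applies on $(s,r)$ with $S=\{1,\dots,j-1\}$.

The function $w=\Phi_1-\Phi_j$ is $C^1$ and nonnegative on the open interval $I$. Hence $w$ and $\dot w$ vanish at $s$ and $r$. On $(s,r)$ we have $w>0$ and $\ddot w=\ddot\mu+2a_j$. It follows that $\ddot w$ has nonnegative limits at both ends, has integral zero, and is not identically zero. Therefore $\ddot\mu$ attains a minimum smaller than $-2a_j$ at an interior point $t_0$. By \eqref{third}, $\dot\mu(t_0)=0$, and then $\mu^{(4)}(t_0)=\kappa(t_0)\ddot\mu(t_0)<0$. This is impossible at a minimum of $\ddot\mu$.

\textbf{2.} Suppose that $s<r$ lie in $Z$ and $\mu>\beta$ on $(s,r)$. If $C_j$ meets $(s,r)$, then Lemma~\ref{order}(b) gives $\Phi_j\ge\beta$ in a neighbourhood of $s$, because $\tau_j<s$. Hence $s\in C_j$ and $\dot\Phi_j(s)=0$. By Step~1, the set $S(t)=\{j:t\in C_j\}$ is therefore nonincreasing on $(s,r)$. Moreover, $\mu=\Phi_1$ on $[s,r]$ and $\dot\mu(s+)=0$.

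So there is $t_1\in(s,r)$, near which $S$ is constant, with $\dot\mu(t_1)>0$ and $\ddot\mu(t_1)>0$. Let $t_2\in(t_1,r)$ be the next zero of $\dot\mu$. On $(t_1,t_2)$ the set $S(t)$ can only shrink, and the $g_j$ with $j\in S(t)$ do not decrease, by \eqref{g}. Thus $U-\sum_{S(t)}2a_j/g_j$ stays positive. By \eqref{ode}, $\dot\mu$ increases on $(t_1,t_2)$, a contradiction.
\end{proof}

Call an interval \emph{proper} if it has positive length. The entry times and the ends of all proper intervals $C_j$ and $Z$ cut $(0,T)$ into finitely many open \emph{arcs}. On an arc let $S$ be the set of those $j\in E$ for which $C_j$ contains the arc. Before the first epoch, $S=\emptyset$ and $\mu=\beta$. Lemma~\ref{arc} applies on each arc, so $u$ is piecewise analytic.

Since $\mu$ is a maximum of $C^1$ functions, $\dot\mu$ can jump only upwards. Consequently, for any constant $a$,
\begin{equation}\label{convex}
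\mu+at^2\ \text{ is convex on any interval where }\ \ddot\mu\ge-2a\ \text{ on the arcs.}
\end{equation}

We call an epoch light or heavy according to its set $E$. The light epochs come first.

\begin{lemma}\label{light}
Suppose that the last light epoch ends at $\theta$, and that its set $E$ has $k_0$ elements. Then $\mu$ is convex on $[0,\theta]$. Within $[0,\theta]$, each client in $E$ is served on a single interval. There are at most $2k_0$ switchings in $(0,\theta)$.
\end{lemma}

\begin{proof}
On each arc in $(0,\theta)$ the set $S$ is light. So $\ddot\mu\ge0$ by Lemma~\ref{arc} and \eqref{gbound}, and $\mu$ is convex by \eqref{convex}. Hence $\{\mu=\beta\}\cap[0,\theta]$ is an interval. For $j\in E$ the function $\mu-\Phi_j$ is convex where it is positive, so $\{\Phi_j=\mu\}\cap[0,\theta]$ is an interval too. Almost everywhere on it, $u_j=(\ddot\mu+2a_j)/g_j>0$.

These $k_0+1$ closed intervals cover $[0,\theta]$, so $0$ and $\theta$ are among their ends. By Lemma~\ref{arc}, every switching in $(0,\theta)$ is one of the at most $2k_0$ other ends.
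\end{proof}

\section{Optimal solutions. High-power case}

\begin{theorem}\label{high}
Let $U\ge U_s$. Then each client is served on a single, possibly empty, interval $K_i$. There is $t_1\in[0,T)$ such that the optimal control satisfies
\[
\sum_iu_i(t)=U\quad(0<t<t_1),\qquad\qquad
u_i(t)=\begin{cases}\bar u_i,&t\in K_i,\\ 0,&t\notin K_i\end{cases}\quad(t_1<t<T).
\]
On $(0,t_1)$ the power is divided according to \eqref{ode}. The number of switchings is at most $2n$, and for every $n$ this bound is attained.
\end{theorem}

\begin{proof}
All epochs are light, so Lemma~\ref{light} applies with $\theta=T$. The convex function $\mu\ge\beta$ equals $\beta$ near $T$, so $\{\mu=\beta\}=[t_1,T]$. Lemma~\ref{arc} now gives the form of the control.

For sharpness take $R_i^0=0$, distinct numbers $d_i=\sqrt{\beta/a_i}$, and $T>2\max d_i$. Let $u_i=\bar u_i$ on $[d_i,T-d_i]$ and $u_i=0$ elsewhere. Then $\Phi_i=\beta$ on that interval and $\Phi_i<\beta$ outside it. By Lemma~\ref{pmp} this control is optimal, and it has $2n$ jumps.
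\end{proof}

For $n=1$ this gives the forms 2.1--2.5 of \cite[Theorem~2]{M14}.

\section{Optimal solutions. Low-power case}\label{slow}

When $U<U_s$, a client may be dropped and later served again. We count the switchings epoch by epoch. For an epoch $I$ let
\begin{itemize}
\item $m$ be the number of proper intervals $C_j$;
\item $q$ be the number of those that begin at $\inf I$;
\item $z$ be the number of points of $I$ that are an end of a proper $Z$ or the right end of the leader's interval;
\item $\nu$ be the number of switchings in $[\inf I,\sup I)$.
\end{itemize}
Every client that enters at $\inf I$ is counted in $q$, so $1\le q\le m\le k$. The possible switchings are $\inf I$, the $m-q$ remaining left ends, the $m-1$ right ends for clients other than the leader, and the $z$ points above. Hence
\begin{equation}\label{count}
\nu\le2m-q+z .
\end{equation}
If the leader's interval ends inside $I$, then $Z$ contains the rest of $I$. If the leader is heavy, its interval has at most one point in common with $Z$, by Lemma~\ref{arc}(a). Therefore
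\begin{equation}\label{z}
z\le2;\qquad z=0\ \text{ if $Z$ is not proper};\qquad z\le1\ \text{ if the leader is heavy.}
\end{equation}

Call $I$ a \emph{takeover} if $q=1$ and $m\ge2$. Its leader is then the only client that enters at $\inf I$. A takeover is \emph{complete} if $m=k$. The next three lemmas show that complete takeovers are rare.

\begin{lemma}\label{take}
Let $j$ be the leader of a takeover $I$, and let $i$ be the second client in the list. Then there is $t^*\in I$ with $t^*<\inf C_i$ and
\[
Ug_j(t^*)<2(a_j-a_i).
\]
In particular, $a_j>a_i$ and $j$ is heavy.
\end{lemma}

\begin{proof}
Let $r=\inf C_i\in I$. The function $\mu-\Phi_i$ vanishes at $\tau_i\le\inf I$ and at $r$, and is positive on $(\inf I,r)$. So it is positive on some interval $(s,r)$ and zero at both ends, and it is not convex there. By \eqref{convex}, $\ddot\mu(t^*)<-2a_i$ at a point $t^*\in(s,r)$ of some arc.

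This arc falls under Lemma~\ref{arc}(b), and its set $S$ lies in $E(I)$. By \eqref{ode}, each $l\in S$ has $a_l>a_i$. Thus $S=\{j\}$, $t^*\in I$, and $Ug_j(t^*)=\ddot\mu(t^*)+2a_j<2(a_j-a_i)$. By \eqref{gbound}, $U<\bar u_j$.
\end{proof}

\begin{lemma}\label{growth}
Let $t^*<t<\tau_l$ and $a_l\ge a_j$. Suppose that $Ug_j(t^*)<2a_j$ and $\Phi_j(t)=\mu(t)$. Then $g_j(t)<2g_j(t^*)$.
\end{lemma}

\begin{proof}
\textbf{1.} We first show that $x_j(t)\ge t$. The function $\Phi_j-\Phi_l$ is convex on $[0,\tau_l]$, nonnegative at $t$, and nonpositive at $\tau_l$. Hence $\dot\Phi_j(t)\le\dot\Phi_l(t)$. At time $t$ we get
\[
a_j(x_l-x_j)(x_l+y_j)=a_jx_l^2+\dot\Phi_jx_l-\Phi_j\le a_lx_l^2+\dot\Phi_lx_l-\Phi_l=0 .
\]
Thus $x_j(t)\ge x_l(t)=x_l(0)+t\ge t$.

\textbf{2.} Put $L=(x_j+y_j)(t^*)/2$. Let $x(\xi)$, $y(\xi)$, $v(\xi)$ be the values of $x_j/L$, $y_j/L$, $Lp_ju_j$ at time $t^*+L\xi$, and let $\xi_1=(t-t^*)/L$. Then
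\[
x'=1-vx,\qquad y'=-1+vy,\qquad x(0)=1-\rho,\qquad y(0)=1+\rho
\]
for some real $\rho$. The hypothesis gives $0\le v\le1$, and Step~1 gives $x(\xi_1)\ge\xi_1$.

Let $V(\xi)=\int_0^\xi v$ and $V_1=V(\xi_1)$. From $x'\ge v(1-x)$ and $y'\le v(y-1)$ we obtain
\[
x\ge1-\rho e^{-V},\qquad y\le1+\rho e^{V}.
\]
The inequality $x(\xi_1)\ge\xi_1$ now yields
\[
1-\rho\ge\int_0^{\xi_1}vx\,d\xi\ge V_1-\rho(1-e^{-V_1}),
\]
that is, $\rho\le(1-V_1)e^{V_1}$. Since $(x+y)'=v(y-x)$,
\[
(x+y)(\xi_1)\le2+\rho(e^{V_1}-e^{-V_1})\le2+(1-V_1)(e^{2V_1}-1)\le2+\frac e2<4 .
\]
By \eqref{g}, this is the assertion.
\end{proof}

\begin{lemma}\label{two}
Let $I_1$ and $I_2$ be complete takeovers, in this order. Then no client that enters at or after $\sup I_2$ is the leader of an epoch.
\end{lemma}

\begin{proof}
Let $j_1,j_2$ be the two leaders, and let $i$ be the second client of $I_1$. Lemma~\ref{take} gives $a_i<a_{j_1}<a_{j_2}$. It also gives times $t_j^*$ with $Ug_j(t_j^*)<2(a_j-a_i)$ for $j=j_1,j_2$, because the second client of $I_2$ has priority at least $a_i$.

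Since $I_2$ is complete, it contains an arc with $S=E(I_2)$. Take a point $t$ of this arc. It is later than both times $t_j^*$, and $\ddot\mu(t)\ge-2a_i$ because $i\in S$. Hence
\[
U\ge u_{j_1}(t)+u_{j_2}(t)\ge\sum_{j=j_1,j_2}\frac{2(a_j-a_i)}{g_j(t)}
>U\sum_{j=j_1,j_2}\frac{g_j(t_j^*)}{g_j(t)} .
\]
A leader $l$ with $\tau_l\ge\sup I_2$ would have $a_l\ge a_{j_2}$. By Lemma~\ref{growth}, both ratios in the last sum would then exceed $1/2$, which is impossible.
\end{proof}

\begin{theorem}\label{low}
Let $U<U_s$. Then the optimal control consists of finitely many arcs of the two kinds in Lemma~\ref{arc}. In each epoch the set $S$ first grows, in order of decreasing priority, and then shrinks, in the reverse order; either stage may be absent. The number of switchings is at most
\[
M(n)=\min\{n^2+n,\ n^2-n+5\}.
\]
\end{theorem}

\begin{proof}
The structure follows from Lemmas~\ref{arc} and~\ref{intervals}, so only the count remains. If no epoch is heavy, Lemma~\ref{light} gives the bound $2n\le M(n)$. Assume that there is a heavy epoch. Let $k_0$ be as in Lemma~\ref{light}, with $k_0=0$ if no epoch is light.

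\textbf{1.} By \eqref{count}, \eqref{z} and Lemma~\ref{take},
\begin{equation}\label{nu}
\nu\le2m\quad\text{if }m\ge2,\qquad\qquad \nu\le3\quad\text{if }m=1 .
\end{equation}
A heavy epoch with $k=1$ has a heavy leader, so it has $\nu\le2$. Thus $\nu\le2k$ in every heavy epoch. The heavy epochs have distinct values of $k$ in $\{k_0+1,\dots,n\}$. The total number of switchings is therefore at most $2k_0+\sum_{k=k_0+1}^n2k\le n^2+n$.

\textbf{2.} Define the excess of a heavy epoch by $\Delta=\nu-(2k-2)$, so that $\Delta\le2$. The total number of switchings is at most
\[
2k_0+\sum_{k=k_0+1}^n(2k-2)+\sum\Delta=n^2-n+k_0(3-k_0)+\sum\Delta .
\]
A heavy epoch with $k=1$ can exist only if $k_0=0$. So its excess and the term $k_0(3-k_0)$ contribute at most $2$ together. Let $D$ be the sum of $\Delta$ over the heavy epochs with $k\ge2$. It suffices to prove that $D\le3$.

\textbf{3.} Let $I^*$ be the first heavy epoch with a proper $Z$. It exists because $\mu=\beta$ near $T$. On an arc inside this $Z$ the set $S$ is light, so $S\ne E(I^*)$. Hence some client in $E(I^*)$ has $\Phi_j<\beta$ at a point of $I^*$. By Lemma~\ref{order}(b), this inequality holds at all later times. All later epochs thus have $m\le k-1$. By \eqref{nu}, they have $\Delta\le0$ if $k\ge3$, and $\Delta\le1$ if $k=2$.

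If $I^*$ has $k=1$, it follows that $D\le1$. Otherwise all epochs after $I^*$ have $\Delta\le0$. A heavy epoch before $I^*$ with $k\ge2$ has $z=0$. By \eqref{count} it has $\Delta\le1$, with equality only for a complete takeover. So
\[
D\le c+\Delta(I^*),
\]
where $c$ is the number of complete takeovers before $I^*$.

\textbf{4.} The leader of a takeover enters at its beginning. By Lemma~\ref{two}, no takeover can follow two complete ones, so $c\le2$. It remains to exclude the case $c=2$, $\Delta(I^*)=2$.

In that case \eqref{count} forces $m=k$ and $z\ge q$ in $I^*$. Since $I^*$ is not a takeover, $q=z=2$. By \eqref{z}, its leader $l$ is not heavy. Let $I_2$ be the second complete takeover. By Lemma~\ref{take}, its leader is heavy and has strictly the highest priority in $E(I_2)$. Hence $l\notin E(I_2)$, which contradicts Lemma~\ref{two}.
\end{proof}

For $n=1$ the only client is heavy, and we recover the forms 1.1--1.3 of \cite[Theorem~1]{M14}.

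\section{Optimal solutions with the maximal number of switchings}

\begin{theorem}\label{sharp}
For every $n\ge1$ there are data with $U<U_s$ for which the optimal control has exactly $M(n)$ switchings, all of them jumps.
\end{theorem}

In the example one heavy client takes almost all the power. The other clients enter on widely separated time scales, and each of these entries interrupts the service of all earlier clients except the heavy one.

We use a standard perturbation fact.

\smallskip
\noindent\textbf{(P)} Let $F$ be a $C^1$ map with $F(\zeta_0)=0$ and $F'(\zeta_0)$ invertible. If continuous maps $F_\eps$ tend to $F$ uniformly near $\zeta_0$, then for small $\eps$ they have zeros $\zeta_\eps\to\zeta_0$.

\smallskip
\noindent It follows from Brouwer's theorem applied to $\zeta\mapsto\zeta-F'(\zeta_0)^{-1}F_\eps(\zeta)$ on small balls.

\begin{proof}
Take $U=1$, $\sigma_i=1$ and $\alpha_i=a_i/p_i$. We allow the initial time $t_0$ to be negative; a shift of time removes this.

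We shall construct a function $\mu$ and service intervals for each client. On these intervals we put
\[
\Phi_i=\mu,\qquad u_i=(\ddot\mu+2a_i)/G_i,\qquad\text{where }G_i=p_i\sqrt{\dot\mu^2+4a_i\mu}.
\]
Elsewhere $u_i=0$, and $\Phi_i$ is continued as a $C^1$ function by \emph{$a_i$-parabolas}, that is, solutions of $\ddot\Phi=-2a_i$. Then
\[
x_i=\frac{\sqrt{\dot\Phi_i^2+4a_i\Phi_i}-\dot\Phi_i}{2a_i},\qquad
y_i=\frac{\sqrt{\dot\Phi_i^2+4a_i\Phi_i}+\dot\Phi_i}{2a_i}
\]
satisfy the differential equations in \eqref{ham}. By Lemma~\ref{pmp}, the control is optimal if it is admissible, uses full power where $\mu>\beta$, and
\begin{equation}\label{check}
x_i(t_0)\ge0,\qquad y_i(T)=0,\qquad \mu\ge\beta,\qquad \Phi_i\le\mu .
\end{equation}

We also need \emph{fast arcs}. Suppose that a client with large $p$ is served alone at full power, starting from $(x,y)$ in a fixed compact subset of $(0,\infty)^2$. Then $x-1/p$ and $y-1/p$ are positive multiples of $e^{-pt}$ and $e^{pt}$. So $x=y$ is reached in time $O(1/p)$, forwards if $x>y$ and backwards if $x<y$. On this arc $\Phi$ is convex, varies by $O(1/p)$, and is least at the end where $x=y$. That end depends continuously on the starting point. The constant control $1/(px)<1$ keeps the pair $(x,y)$ there.

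\medskip
\textbf{1. Parameters.} Let $n\ge3$, put $h=n-1$, and number the clients $0,1,\dots,h$. Take $a_0=p_0=1$. When client $0$ is served alone at full power, one solution is $x_0=1-\frac12e^{-t}$, $y_0=1-\frac1{32}e^t$. Put
\[
\mu_0=x_0y_0,\qquad \beta_0=\mu_0(0)=\tfrac{31}{64},\qquad \gamma=\dot\mu_0(0)=\tfrac{15}{32},\qquad
a_1=\tfrac{17}{64},\qquad t_e=\ln16 .
\]
On $[0,3]$ we have $\mu_0>0$ and $\ddot\mu_0<0$. Also $\mu_0(t_e)=\beta_0$, $\dot\mu_0(t_e)=-\gamma$, and
\begin{equation}\label{ref}
\ddot\mu_0+2a_1=\mu_0-\beta_0=\gamma t+O(t^2).
\end{equation}
The function in \eqref{ref} is positive on $(0,t_e)$.

For small $\eps>0$ put $\delta_j=\eps^{2(n-j)}$ for $1\le j\le h$, and
\[
a_j=a_1+\delta_j/\eps\quad(2\le j<h),\qquad a_h=4,\qquad p_1=1/\eps .
\]
For $2\le j\le h$ put $\tau_j=\frac43\delta_j$, and define $p_j$ by
\begin{equation}\label{pj}
2(a_j-a_1)\,\frac{G_0}{G_j}=\frac{12}5\gamma\delta_j\qquad\text{at }(\mu,\dot\mu)=(\beta_0,\gamma).
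\end{equation}
Then $1/p_j=O(\eps)$ for all $j\ge1$. All estimates below are for fixed $n$ and $\eps\to0$.

\medskip
\textbf{2. The beginning.} Let $P$ be the $a_1$-parabola tangent to $\mu_0$ at $\delta_1$. By \eqref{ref},
\[
\frac{(\mu_0-P)(\delta_1\xi)}{\gamma\delta_1^3}\to\frac{(\xi-1)^2(\xi+2)}6\qquad\text{in }C^2[-3,1].
\]
Hence there is $\tau_0=(-2+o(1))\delta_1$ such that $P<\mu_0$ on $(\tau_0,\delta_1)$, $P(\tau_0)=\mu_0(\tau_0)$ and $\dot P(\tau_0)<\dot\mu_0(\tau_0)$. On $[\tau_0,\delta_1]$ we serve client $0$ alone at full power, with $\mu=\mu_0$ and $\Phi_1=P$.

Since $\dot P(\tau_0)\to\gamma>0$, we can attach a fast arc of client $1$ going backwards from $\tau_0$. Define $\beta$ as the value of $\Phi_1$ at its far end, so that $\beta\to\beta_0$. Before the fast arc put an interval of length $\eps$ on which only client $1$ is served, with $\Phi_1=\beta$. Before that put an idle interval of length $\eps$ with $\mu=\beta$. Its left end is $t_0$. Thus $t_0\to0$, $\mu$ is convex on $[t_0,\tau_0]$, and $\dot\mu$ jumps upwards at $\tau_0$.

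\medskip
\textbf{3. The middle part.} Introduce unknowns $(s_{ij},r_{ij})$ near $(1,3)$ for $1\le i<j\le h$. Introduce also $\ell_1,\dots,\ell_{h-1}$ near a point $\ell_*\in(0,t_e)$, which is fixed in Step~5 and does not depend on $\eps$.

For $1\le i<h$, client $i$ is served from $\tau_i$ (from $\delta_1$ if $i=1$) until $\ell_i$, except in the \emph{gaps}
\[
(\delta_js_{ij},\ \delta_jr_{ij}),\qquad i<j\le h .
\]
Let $\chi_i$ be the indicator of this service set. Let $\chi_0=1$, and let $\chi_h$ be the indicator of $[\tau_h,3]$. Define $\mu$ on $[0,3]$ by
\begin{equation}\label{mid}
\sum_{j=0}^h\chi_j\,\frac{\ddot\mu+2a_j}{G_j}=1,\qquad \mu(0)=\beta_0,\qquad\dot\mu(0)=\gamma .
\end{equation}
This is an $O(\eps)$ perturbation of the equation $\ddot\mu=G_0-2$, which $\mu_0$ satisfies. So the solution exists on $[0,3]$, equals $\mu_0$ on $[0,\delta_1]$, and depends continuously in $C^1$ on the unknowns. The functions $\mu,\dot\mu,\ddot\mu$ differ from $\mu_0,\dot\mu_0,\ddot\mu_0$ by $O(\eps)$, uniformly in $t$ and in the unknowns. In particular, $u_0=1+O(\eps)$.

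We need a finer estimate of $\omega=\ddot\mu+2a_1$ for small $t$. We have $G_0(0)=2-2a_1$ and $\dot G_0=u_0\dot\mu=\dot\mu_0+O(\eps)$. Multiplying \eqref{mid} by $G_0$ and using \eqref{pj}, we get
\[
(1+O(\eps))\,\omega=\mu_0-\beta_0+O(\eps t)-\frac{12}5\gamma\sum_{j\ge2}\chi_j\delta_j\,(1+O(t)).
\]
Let $d(t)=\delta_j$ for the largest $j\ge2$ with $\tau_j<t$, and $d(t)=0$ if there is no such $j$. The terms with smaller indices are $O(\eps t)$. If $\chi_j(t)=0$ for this largest $j$, then $t\ge\delta_{j+1}/2$, so $\delta_j=O(\eps t)$ as well. Therefore, apart from the jump points,
\begin{equation}\label{omega}
\omega(t)=\mu_0(t)-\beta_0-\frac{12}5\gamma\,d(t)+O(\eps t),\qquad0<t<3 .
\end{equation}

\medskip
\textbf{4. Closing the gaps.} Let $1\le i<j\le h$. Since $0\le a_i-a_1\le\eps\delta_j$, estimate \eqref{omega} shows that
\[
f_{ij}(\xi):=\frac{\ddot\mu(\delta_j\xi)+2a_i}{\gamma\delta_j}\ \to\
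f(\xi):=\xi-\frac{12}5\,\mathbf 1_{\{\xi>4/3\}}
\]
uniformly for $\frac12\le\xi\le4$. One $a_i$-parabola is tangent to $\mu$ at both ends of the gap if and only if
\begin{equation}\label{moments}
\int_{s_{ij}}^{r_{ij}}f_{ij}\,d\xi=\int_{s_{ij}}^{r_{ij}}\xi f_{ij}\,d\xi=0 .
\end{equation}
These equations do not involve the $\ell_i$. In the limit they decouple into copies of $\int_s^rf=\int_s^r\xi f=0$. This system has the solution $(s,r)=(1,3)$, with Jacobian determinant $-2f(1)f(3)=-6/5$. By (P), all equations \eqref{moments} can be solved simultaneously with $(s_{ij},r_{ij})\to(1,3)$. Fix such a solution.

On the gap, $(\mu-\Phi_i)(\delta_j\xi)/(\gamma\delta_j^3)$ tends uniformly to the function $W$ with $W''=f$ and double zeros at $1$ and $3$. This function is strictly convex on $[1,\frac43]$ and $[\frac{12}5,3]$, and concave in between. Hence $W>0$ on $(1,3)$. In fixed neighbourhoods of the two ends, $f_{ij}>0$ and the tangency is exact. It follows that $\Phi_i<\mu$ throughout every gap.

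\medskip
\textbf{5. The end.} For $a>0$ let $Y_a(t)=t+y$, where $y$ is the positive root of $ay^2-\dot\mu(t)y=\mu(t)$. If the service of client $i$ stops for good at $\ell$, then $y_i(T)=0$ means $Y_{a_i}(\ell)=T$. The value $Y_a$ decreases in $a$, and
\[
\dot Y_a=\frac{(\ddot\mu+2a)\,y}{\sqrt{\dot\mu^2+4a\mu}} .
\]
Write $Y^0_a$ for this function when $\mu=\mu_0$. The number $Y^0_{a_1}(0)$ is the positive root of $17y^2-30y-31=0$, so
\[
Y^0_{a_1}(0)<3<t_e+\tfrac12=Y^0_{a_0}(t_e)<Y^0_{a_1}(t_e).
\]
Hence there is $\ell_*\in(0,t_e)$ with $Y^0_{a_1}(\ell_*)=t_e+\frac12$. By \eqref{ref}, $\dot Y^0_{a_1}(\ell_*)>0$.

We use \eqref{mid} only up to a time $\ell_0$ near $t_e$, where the service of client $0$ stops. Since $\dot\mu(\ell_0)<0$, we can continue with a fast arc of client $h$. It ends at a level $\beta'=\mu(\ell_0)+O(\eps)$. We impose
\begin{equation}\label{final}
\beta'=\beta,\qquad Y_{a_i}(\ell_i)=Y_{a_0}(\ell_0)\quad(1\le i<h).
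\end{equation}
The limit system is $\mu_0(\ell_0)=\beta_0$, $Y^0_{a_1}(\ell_i)=Y^0_{a_0}(\ell_0)$. At $\ell_0=t_e$, $\ell_i=\ell_*$ its Jacobian matrix is triangular and invertible. So (P) gives a solution of \eqref{final} that tends to this point.

Put $T=Y_{a_0}(\ell_0)$, so that $T\to t_e+\frac12$. After the fast arc let $\mu=\beta$. Serve client $h$ at the constant rate $\bar u_h$ until $T-\sqrt\beta/2$, and then serve nobody. This last service interval is proper because $\sqrt{\beta_0}/2<\frac12$. Now $y_i(T)=0$ for all $i$, and $\mu$ is convex on $[\ell_0,T]$.

\medskip
\textbf{6. Optimality.} For $i\ge2$ we have $\omega=O(\delta_i)$ on $[\tau_0,3\delta_i]$, while $a_i-a_1\ge\delta_i/\eps$. Hence
\begin{equation}\label{early}
\ddot\mu+2a_i>0\quad\text{on }[\tau_0,3\delta_i]\qquad(i\ge2).
\end{equation}

We check that $u_i>0$ on the service intervals in $[\tau_0,\ell_0]$, including the one-sided limits at their ends. For $i=0$ and $i=h$ this follows from $u_0=1+O(\eps)$ and $a_h>a_0$. For $1\le i<h$, a service time $t$ is either covered by \eqref{early} or satisfies $d(t)\le t/2.9$. In the second case \eqref{omega} gives
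\[
\omega(t)\ge\tfrac5{29}\gamma t-O(t^2)-O(\eps t).
\]
This is positive for $t\le t'$, where $t'>0$ is small and independent of $\eps$. On $[t',\ell_i]$ the function $\omega$ is positive because it tends uniformly to $\mu_0-\beta_0$ and $\ell_*<t_e$. So the control is admissible. By construction it uses full power where $\mu>\beta$.

It remains to verify \eqref{check}. At the entry time of client $i$, the value $x_i$ is bounded below by a positive constant. All entry times and $t_0$ tend to $0$, so $x_i(t_0)>0$. We take these values as the initial data. On $[\tau_0,\ell_0]$ the function $\mu$ is concave and its end values are at least $\beta$. Thus $\mu\ge\beta$ everywhere.

The inequality $\Phi_i\le\mu$ between service intervals was proved in Steps~2 and~4. Before the entry of client $i\ge2$ it holds because $\mu+a_it^2$ is convex on $[t_0,\tau_i]$, by Step~2 and \eqref{early}. For clients $0$ and $1$ it follows in the same way from the convexity and the upward jump in Step~2. After the last service of clients $0$ and $h$, it follows from the convexity of $\mu$ on $[\ell_0,T]$. Finally, let $1\le i<h$. By \eqref{ref} and uniform convergence,
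\[
\dot\mu(t)-\dot\Phi_i(t)=\int_{\ell_i}^t(\ddot\mu+2a_i)>0\qquad(\ell_i<t\le\ell_0),
\]
and $\mu-\Phi_i$ is convex after $\ell_0$. This proves \eqref{check}, so the control is optimal. Also $U_s\ge\bar u_0=\beta^{-1/2}>1=U$.

\medskip
\textbf{7. The count.} The control jumps at the following times:
\begin{itemize}
\item the entry of client $1$, the beginning of its fast arc, $\tau_0$ and $\delta_1$;
\item for each $j=2,\dots,h$, the time $\tau_j$ and the $2(j-1)$ ends of the gaps around it;
\item $\ell_1,\dots,\ell_{h-1}$;
\item $\ell_0$, the end of the last fast arc, and $T-\sqrt\beta/2$.
\end{itemize}
By the asymptotics above, two of these times could coincide only if two clients $1\le i<i'<h$ stopped, or resumed, at the same time $t''$. On one side of $t''$ we would then have $\Phi_i-\Phi_{i'}=(a_{i'}-a_i)(t-t'')^2>0$, contrary to Lemma~\ref{order}(a). So the number of jumps is
\[
4+\sum_{j=2}^h(2j-1)+(h-1)+3=h^2+h+5=n^2-n+5 .
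\]

\medskip
\textbf{8. The cases $n=1,2$.} For $n=2$ keep only clients $0$ and $1$, with $\delta_1=\eps^2$. Step~4 and the last fast arc disappear, and $d\equiv0$. In Step~5 solve $\mu(\ell_0)=\beta$ and $Y_{a_1}(\ell_1)=Y_{a_0}(\ell_0)$, and put $u=0$, $\mu=\beta$ after $\ell_0$. The derivative $\dot\mu$ jumps upwards at $\ell_0$, so Step~6 applies as before. There are six jumps: the first four in Step~7, $\ell_1$ and $\ell_0$.

For $n=1$ keep only client $0$. Take $\beta=\beta_0$, $t_0=-\frac14$, $x_0(t_0)=\frac14$ and $T=t_e+\frac12$, and serve the client at full power exactly on $[0,t_e]$. Then $\Phi_0=\mu_0\ge\beta$ on this interval and $\Phi_0<\beta$ outside it. This optimal control has two jumps.
\end{proof}

\section{Conclusions}

For $n$ unequal clients that share one server, the optimal control in problem \eqref{cost}--\eqref{constr} is unique and never chatters. Among the clients that have entered, service is ordered by the single index $\alpha_i\sigma_i^2p_i$. On each arc the control is constant or is determined by one scalar second order equation.

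In the scalar problem the threshold $U_s$ decides whether a singular arc can occur, and the maximal number of switchings is two on both sides of it. In a heterogeneous network the same threshold separates linear from quadratic growth. At or above it, no service is interrupted and the maximum is $2n$. Below it, clients can be dropped and resumed repeatedly, and for $n\ge3$ the maximum is $n^2-n+5$.

\end{document}
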